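# LINEAR CONVERGENCE OF FRANK-WOLFE WITH PREDETERMINED WEIGHTED AVERAGE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging past gradients has been proposed as a remedy for the zigzagging of the Frank-Wolfe (FW) algorithm. This paper proves that it can yield an exponential speedup. We construct one sequence of averaging weights and step sizes with which the unmodified averaged-gradient iteration converges linearly, in its best iterate, for every smooth strongly convex objective over every polytope in every dimension. No line search, active set, problem constant, or strict complementarity is needed. A simpler weighting that stores one more vector has an explicit bound in which the global conditioning of the polytope enters only logarithmically. Long memory is necessary: with no averaging, short-term averaging, or exponential averaging, no step size rule beats $1/k^2$ on a trapezoid.

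***Index Terms*—** Frank-Wolfe method, averaged gradients, open-loop step sizes, linear convergence

## 1. INTRODUCTION

This work concerns the problem

$$\min_{x\in\mathcal X} f(x) \tag{1}$$

where $f$ is smooth and strongly convex, and $\mathcal X\subset\mathbb R^d$ is a polytope accessed only by minimizing linear functions over it. Let $x^*$ be the solution. The Frank-Wolfe (FW) method [2, 3] solves one such linear subproblem per iteration and has error $\mathcal O(1/k)$. It converges linearly if $x^*$ is interior [5]. If $x^*$ lies inside a proper face, the iterates can zigzag, and exact line search does not restore a linear rate [4].

The established remedies adapt to what they observe. Away-step and related methods maintain and edit a convex decomposition of the iterate [5, 6, 7, 8]. Decomposition-invariant methods rely on further structure of, or access to, the polytope [9, 10]. See also [20] for logarithmic oracle complexity with general queries.

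Zhang, Li and Giannakis [1] proposed a cheaper remedy: keep the FW update, but feed the subproblem a weighted average of past gradients, with all weights fixed in advance. They observed less zigzagging, and proved the rate $\mathcal O(1/k)$ for short-term (FW-SA), exponential (FW-EA), and long-term (FW-LA) averages; see also [11]. For methods with predetermined parameters and $x^*$ inside a proper face of positive dimension, the best guarantees we know are $\mathcal O(1/k^2)$. These hold for vanilla FW under strict complementarity or related conditions [12, 13, 14]. Averaging the subproblem solutions also gives polynomial local rates [15]. It has thus remained unclear whether gradient averaging can remove zigzagging, or do anything on polytopes that step sizes alone cannot. We answer both questions.

i) A weighting that favors *old* gradients reaches accuracy $\epsilon$ in $\mathcal O(d\kappa\ln(1/\epsilon))$ iterations plus a term independent of $\epsilon$, where $\kappa$ is a local condition number (Theorem 1).

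ii) The recursion of [1] itself converges linearly on all instances of (1) with a single deterministic parameter sequence (Theorem 2).

iii) If the weight of the newest gradient is bounded below, as in FW, FW-SA and FW-EA, there is a planar instance on which the error is $\Omega(1/k^2)$ for all step sizes (Theorem 3).

The construction borrows geometric step decay from subgradient methods [16], the adding back of gradients from Bregman iteration [17], and dimension counting from facial reduction [18]. Unknown constants are handled by a grid of restarts, in the spirit of [19].

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ the inner product. The polytope counts as a face of itself. For a nonempty set $U$ of vertices, $F(U)$ is the smallest face containing $U$.

## 2. PRELIMINARIES

**Assumption 1.** *(Smoothness.)* $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for $x,y\in\mathcal X$.

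**Assumption 2.** *(Strong convexity.)* For some $\mu>0$, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for $x,y\in\mathcal X$.

**Assumption 3.** *(Polyhedral constraint.)* $\mathcal X$ is a polytope of diameter $D>0$.

The method of [1] is Alg. 1, and $\delta_k\equiv1$ gives vanilla FW. Our upper bounds allow line 3 to return any minimizer.

> **Algorithm 1** FW with averaged gradients [1]
>
> 1. Choose $x_0\in\mathcal X$ and set $g_0=\nabla f(x_0)$. For $k=0,1,\dots$:
> 2. $g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(x_k)$
> 3. $v_{k+1}\in\arg\min_{v\in\mathcal X}\langle g_{k+1},v\rangle$
> 4. $x_{k+1}=(1-\eta_k)x_k+\eta_kv_{k+1}$

Describe $\mathcal X$ by finitely many linear inequalities with unit normals, each tight somewhere on $\mathcal X$. Let $r\le D$ be the smallest positive slack at $x^*$, with $r=D$ if there is none. Let $\zeta$ be the smallest positive slack at any vertex, which is the vertex-facet distance of [8]. Define

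$$\kappa:=\frac{LD^2}{\mu r^2},\qquad \lambda:=\frac{\zeta}{(d+1)D}\le\frac12 .$$

**Normalization.** All methods below commute with translation and with rescaling of $x$ and $f$. In the lemmas and proofs of Section 3 we therefore take $x^*=0$, $f(0)=0$ and $L=D=1$, so that $\mu,r\le1$. Optimality gives $\langle\nabla f(0),v\rangle\ge0$ on $\mathcal X$. Hence, for $x,v\in\mathcal X$,

$$\tfrac\mu2\|x\|^2\le f(x)\le\langle\nabla f(x),x\rangle,\qquad \mu\|x\|^2\le\langle\nabla f(x),x\rangle,\qquad -\langle\nabla f(x),v\rangle\le\|x\|\|v\|. \tag{2}$$

## 3. FW WITH PREDETERMINED WEIGHTS

### 3.1. Averaged gradients that expose faces

For a face $F\ni0$, define the *defect* of a direction $g$ by

$$s_F(g):=\max_{v\in F}\,-\langle g,v\rangle\ge0,\qquad s:=s_{\mathcal X}.$$

The defect vanishes exactly when $x^*$ minimizes $\langle g,\cdot\rangle$ over $F$. Let $T_F$ be the convex cone generated by $F$. A point of $T_F$ satisfies the inequalities that are tight at $0$, and a point of norm at most $r$ satisfies the others. Since $F=\mathcal X\cap\operatorname{aff}F$, it follows that

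$$\{z\in T_F:\|z\|\le r\}\subseteq F,\qquad -\langle g,z\rangle\le s_F(g)\|z\|/r\quad\forall z\in T_F. \tag{3}$$

**Geometric interpretation.** With geometrically decaying steps, FW can add weight to a vertex but can hardly remove any. It may therefore stall at a suboptimal point $y$. We will see that $\nabla f(y)$ nevertheless has exponentially small defect. This gradient nearly defines a supporting hyperplane of $\mathcal X$ at $x^*$, and by (2) the hyperplane misses $y$. Giving it a large weight confines later subproblem solutions to a smaller face, which can happen at most $d$ times. The next lemma handles the word "nearly."

**Lemma 1.** *If $\langle g,v\rangle\le\tau$ on a nonempty set $U$ of vertices, then $\langle g,w\rangle\le(\tau+s(g))/\lambda$ for all $w\in F(U)$.*

*Proof.* Let $\bar u$ be the barycenter of at most $d+1$ points of $U$ with the same affine hull as $U$. Put $x=(\bar u-\lambda w)/(1-\lambda)$. An inequality tight on $U$ is tight at $w$, hence at $x$. Any other inequality has slack at least $\zeta/(d+1)=\lambda$ at $\bar u$ and at most $1$ at $w$. Thus $x\in\mathcal X$, and $\tau\ge\langle g,\bar u\rangle\ge\lambda\langle g,w\rangle-s(g)$. □

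### 3.2. Parameter choices

For integers $m\ge32$ and $n\ge1$, set $K=m^3+n$, $\varepsilon=e^{-n/m}$ and $\Lambda=8^K$. A *sweep* consists of $K$ iterations, indexed by $t=0,\dots,K-1$, with steps

$$\eta_t=\frac2{t+2}\quad(t<m^3),\qquad \eta_t=\frac1{m^2}\Big(1-\frac1m\Big)^{t-m^3}\quad(t\ge m^3). \tag{4}$$

Note that $\eta_0=1$ and $\eta_{t-1}\le\frac32\eta_t$.

**Reverse averaging (FW-RA).** Perform sweeps $j=0,\dots,d$, and let $y_j$ be the final iterate of sweep $j$. During that sweep, line 3 uses the direction $c_j+\nabla f(x_k)$, where

$$c_0=0,\qquad c_{j+1}=\varepsilon^{-1/2}\big(c_j+\nabla f(y_j)\big). \tag{5}$$

Up to a positive factor, this direction is an average of past gradients with predetermined nonnegative weights. It requires storing $c_j$, so it is not of the form in line 2.

**Nested averaging (FW-NA).** The second choice is an instance of Alg. 1. It is a concatenation of *runs*. Within a run we prescribe weights $a_k>0$ and set $\delta_k=a_k/(a_0+\dots+a_k)$, counting from the start of the run. Then $g_k$ is a positive multiple of $G_k$ for $k\ge1$, where

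$$G_0=0,\qquad G_{k+1}=G_k+a_k\nabla f(x_k).$$

The run $\mathrm{Run}(m,n,j)$ is the list of pairs $(a_k,\eta_k)$ produced by $\mathrm{Nest}(j,1)$.

> **Algorithm 2** The schedule $\mathrm{Nest}(j,A)$
>
> 1. *Sweep:* output the $K$ steps (4), with weights defined by $a_0+\dots+a_t=8^{t+1-K}A$.
> 2. If $j=0$, stop.
> 3. *Focus:* output $100(j+1)m^2K$ steps of size $\eta=m^{-2}$, with weights $a_t=A\varepsilon(1+\eta/8)^{-t}$, $t=0,1,\dots$
> 4. For $i=j,j-1,\dots,1$, call $\mathrm{Nest}(j-1,A\Lambda^{-5i})$.

FW-NA proceeds in stages $p=1,2,\dots$. Stage $p$ executes $\mathrm{Run}(m,n,j)$, in lexicographic order of $(m,j)$, for the finitely many $m\ge32$ and $j\ge1$ such that

$$n:=\Big\lfloor\frac{2^p}{500\,m^4j^2j!}\Big\rfloor-m^3\ge1. \tag{6}$$

No problem data enter this definition.

### 3.3. Convergence of the defect in a sweep

From here on $m\ge32\kappa$, that is, $1/m\le\mu r^2/32$.

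**Lemma 2.** *Let $F\ni0$ be a face, let $s_F(c)\le m^{-3}$, and put $\phi=f+\langle c,\cdot\rangle$. Suppose that a sweep starts anywhere in $\mathcal X$ and uses points $v_{t+1}\in F$ with*

$$\langle\nabla\phi(x_t),v_{t+1}\rangle\le-s_F(\nabla\phi(x_t))+\eta_t/2. \tag{7}$$

*Then its final iterate $y$ lies in $F$, and*

$$f(y)\le6/m^3,\qquad \|y\|\le\mu r/16,\qquad s_F(\nabla\phi(y))\le\varepsilon/2.$$

*Proof.* Since $\eta_0=1$, we have $x_t\in F$ for $t\ge1$. Smoothness, (7), and $\langle\nabla\phi(x),x\rangle\ge\phi(x)$ give

$$\phi(x_{t+1})\le(1-\eta_t)\phi(x_t)+\eta_t^2.$$

By induction, $\phi(x_t)\le4/(t+2)$ for $1\le t\le m^3$. Also $\sum_{t\ge m^3}\eta_t^2\le m^{-3}$. Hence, for $m^3\le t\le K$,

$$\phi(x_t)\le5/m^3,\qquad f(x_t)\le6/m^3,\qquad \|x_t\|\le\sqrt{12/(\mu m^3)}\le\mu r/16. \tag{8}$$

For these iterates define

$$\psi(x):=\max\{\phi(x)-\phi(x+z):z\in T_F,\ \|z\|\le r/2\}.$$

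The points $x+z$ lie in $F$ by (3). Since $\phi\ge-m^{-3}$ on $F$, we have $0\le\psi(x_t)\le6/m^3$. Write $u_t=\sqrt{\psi(x_t)}$, $s_t=s_F(\nabla\phi(x_t))$ and $\beta=r\sqrt{2\mu}$. Strong convexity and (3) imply

$$\psi(x_t)\le\max_{\rho\ge0}\big(s_t\rho/r-\mu\rho^2/2\big)=s_t^2/\beta^2,$$

so $s_t\ge\beta u_t$.

Let $z$ attain $\psi(x_{t+1})$. Strong convexity gives $\|z\|\le\sqrt{2/\mu}\,u_{t+1}\le r/16$. Put $\tilde x=x_t+\eta_tv_{t+1}$, which lies in $F$ by (3). The vector $\eta_tv_{t+1}+z$ is admissible in the definition of $\psi(x_t)$. Together with smoothness and (7), this gives

$$\phi(\tilde x)-\phi(\tilde x+z)\le\phi(\tilde x)-\phi(x_t)+u_t^2\le u_t^2-\eta_ts_t+\eta_t^2.$$

Since $x_{t+1}=\tilde x-\eta_tx_t$, integrating $\nabla\phi$ along the two parallel segments shows that the left side differs from $\phi(x_{t+1})-\phi(x_{t+1}+z)=u_{t+1}^2$ by at most $\eta_t\|x_t\|\|z\|\le\eta_t\beta u_{t+1}/16$. Therefore

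$$u_{t+1}^2-\tfrac1{16}\beta\eta_tu_{t+1}\le u_t^2-\beta\eta_tu_t+\eta_t^2. \tag{9}$$

We claim that $u_t\le B\eta_t$ for $B=3\sqrt m$. This holds at $t=m^3$. Note that $B\ge\beta$ and $\beta B\ge24$. If the claim holds at $t$, the right side of (9), being convex in $u_t$, is at most $(B^2-\beta B+1)\eta_t^2$. If $u_{t+1}\ge(1-1/m)B\eta_t$, the left side is at least $(B^2-18-\beta B/16)\eta_t^2$, which is larger. This proves the claim.

Finally, let $v\in F$ attain $s_K$, and put $\tau=B\eta_K\le r/2$. Taking $z=\tau v$ gives $\tau^2\ge\psi(y)\ge\tau s_K-\tau^2/2$. Hence $s_K\le\frac32\tau\le\frac92m^{-3/2}\varepsilon\le\varepsilon/2$. □

### 3.4. Convergence of FW-RA

**Theorem 1.** *Under Assumptions 1–3, let $m\ge32\kappa$ and $n\ge6m\ln m$. After $(d+1)(m^3+n)$ iterations, FW-RA satisfies*

$$\min_{0\le j\le d}f(y_j)-f(x^*)\le\frac{3LD^2}{\lambda}\,e^{-n/(2m)}.$$

*Proof.* Let $\hat c_j=c_j+\nabla f(y_j)$. Since $\sqrt\varepsilon\le m^{-3}$, Lemma 2 with $F=\mathcal X$ and (5) give, by induction,

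$$s(c_j)\le\sqrt\varepsilon,\qquad s(\hat c_j)\le\varepsilon.$$

Let $U_j$ be the set of vertices with $\langle c_j,v\rangle\le1$. It is nonempty because $0\in\mathcal X$. A vertex solving a subproblem in sweep $j$ has $\langle c_j+\nabla f(x_k),v\rangle\le0$, so it belongs to $U_j$ by (2). As $\eta_0=1$, it follows that $y_j\in F(U_j)$.

For $v\in U_{j+1}$ we have $\langle\hat c_j,v\rangle\le\sqrt\varepsilon$. Then (2) gives $\langle c_j,v\rangle\le\sqrt\varepsilon+\|y_j\|\le1$, so $U_{j+1}\subseteq U_j$. Among the $d+2$ nested nonempty faces $F(U_0),\dots,F(U_{d+1})$, two consecutive ones coincide. Thus $y_j\in F(U_{j+1})$ for some $j\le d$. By (2) and Lemma 1,

$$f(y_j)\le\langle\hat c_j,y_j\rangle-\langle c_j,y_j\rangle\le\frac{\sqrt\varepsilon+\varepsilon}{\lambda}+\sqrt\varepsilon\le\frac{3\sqrt\varepsilon}{\lambda}.\qquad\square$$

With $m=\lceil32\kappa\rceil$, an error $\epsilon\le LD^2$ costs

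$$\mathcal O\Big(d\kappa^3+d\kappa\ln\frac{LD^2}{\lambda\epsilon}\Big)$$

iterations. The away-step bounds in [7, 8] depend polynomially on a global condition measure of $\mathcal X$, whereas $\lambda$ appears here only inside the logarithm. On the other hand, those bounds are uniform in $x^*$, while $\kappa$ depends on $x^*$ through $r$.

### 3.5. Convergence of FW-NA

Alg. 1 cannot remove a recent gradient from its average while retaining an older one. To imitate a sweep of FW-RA, it must give new gradients rapidly growing weights, and these must remain below the old weights. The first weight of the sweep must therefore be extremely small, and the defect of $G$ smaller still. The focus phase achieves this. Its analysis adds a cross term to a primal-dual potential of the kind used in [1, 11].

**Lemma 3.** *Run Alg. 1 with step $\eta=m^{-2}$ and weights $a_t=a_0(1+\eta/8)^{-t}$, from a state $(x_0,G_0)$ with $f(x_0)\le6/m^3$ and $s(G_0)\le a_0$. Then $s(G_t)\le2m\,a_t$ for all $t$.*

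*Proof.* Let $H_t=\eta G_t/a_t$ and $z_t=x_t-(1-\eta)^tx_0$. Then $z_0=0$ and $z_{t+1}=(1-\eta)z_t+\eta v_{t+1}$, so $z_t\in\mathcal X$. Define

$$E(x,z,H):=f(x)+(1+\eta/2)\,s(H)+\tfrac12\langle H,z\rangle\ \ge\ f(x)+\tfrac12s(H).$$

It suffices to prove that $E_t:=E(x_t,z_t,H_t)\le1/m$. Initially, $E_0\le6/m^3+2\eta\le1/m$.

Assume $E_t\le1/m$, and abbreviate

$$H'=H_t+\eta\nabla f(x_t),\qquad S=s(H_t),\qquad Q=\langle H_t,z_t\rangle,\qquad P=\langle\nabla f(x_t),x_t\rangle.$$

The point $v_{t+1}$ minimizes $\langle H',\cdot\rangle$, so $s(H')\le S-\eta\langle\nabla f(x_t),v_{t+1}\rangle$. Adding the smoothness inequality gives

$$f(x_{t+1})+s(H')\le f(x_t)+S-\eta P+\eta^2/2. \tag{10}$$

Put $\omega=\|x_0\|^2/(2\mu)\le6/(\mu^2m^3)$. By (2),

$$\langle\nabla f(x_t),z_t\rangle\le P+\|x_t\|\|x_0\|\le\tfrac32P+\omega.$$

Consequently,

$$\langle H',z_{t+1}\rangle\le(1-\eta)Q+\eta\big(\tfrac32P+\omega\big)-\eta\,s(H'). \tag{11}$$

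Add half of (11) to (10). Using $P\ge f(x_t)$ and $(\eta+\omega)/2\le1/(16m)$, we obtain

$$E(x_{t+1},z_{t+1},H')\le E_t-\eta\Big(\frac{f(x_t)}4+\frac S2+\frac Q2\Big)+\frac\eta{16m}.$$

Both $f(x_t)$ and $f(x_0)$ are at most $1/m\le\mu r^2/32$. Thus $\|z_t\|\le\|x_t\|+\|x_0\|\le r/2$, and (3) gives $Q\ge-S/2$. The expression in parentheses then exceeds $E_t/4$ by $(\frac14-\frac\eta8)S+\frac38Q\ge0$. Since $H_{t+1}=(1+\eta/8)H'$ and $f\ge0$,

$$E_{t+1}\le(1+\eta/8)(1-3\eta/16)/m\le1/m.\qquad\square$$

Call $G$ *$(A,j)$-separating* if there is a face $F\ni0$ of dimension at most $j$ such that

$$|\langle G,v\rangle|\le A/\Lambda^2\ \text{ for }v\in F,\qquad \langle G,v\rangle\ge A\Lambda\ \text{ for vertices }v\notin F. \tag{12}$$

We cannot know in advance at which scale $A$ this will hold. Line 4 of Alg. 2 therefore tries several scales, the smallest first, so that failed attempts do not disturb later ones.

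**Lemma 4.** *Fix the instance and $m\ge32\kappa$. The following holds for all sufficiently large $n$, all $j\le d$, and all $A>0$. If $\mathrm{Nest}(j,A)$ starts from any $x\in\mathcal X$ and any $(A,j)$-separating $G$, then one of its sweeps ends at a point $y$ with $f(y)\le\sqrt\varepsilon$.*

*Proof.* Let $\Gamma=\max_{\mathcal X}\|\nabla f\|$. Fix a representation $0=\sum_v\alpha_vv$ as a convex combination of vertices with positive coefficients. "Large $n$" will depend only on $m,\Gamma,\lambda$ and these coefficients. We use that $\Lambda^{-1}\le\varepsilon\to0$ as $n\to\infty$.

The focus weights sum to at most $9m^2A\varepsilon$. By induction on the depth, for large $n$ the weights of any call $\mathrm{Nest}(j,A)$ sum to at most $2A$. Such a call therefore changes $\langle G,v\rangle$ by at most $2\Gamma A$ for each $v\in\mathcal X$. In particular, vertices outside $F$ retain a value at least $A\Lambda/2$ throughout the call. The minimum of a linear function over $\mathcal X$ is at most $0$, so every subproblem solution lies in $F$.

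We induct on $j$. If $j=0$, then $F=\{0\}$ and $y=0$. Let $j\ge1$.

*The sweep.* At step $t$ the subproblem uses $G+W_t\bar g_t$, where $G$ is the initial vector, $W_t=8^{t+1-K}A\ge A/\Lambda$, and

$$\bar g_0=\nabla f(x_0),\qquad \bar g_t=\tfrac18\bar g_{t-1}+\tfrac78\nabla f(x_t).$$

The errors $e_t=\|\bar g_t-\nabla f(x_t)\|$ satisfy $e_t\le(e_{t-1}+\eta_{t-1})/8$. Since $\eta_{t-1}\le\frac32\eta_t$, induction gives $e_t\le\eta_t/4$. Also $\eta_t\ge(2/3)^t\ge8/\Lambda$. By (12), for all $v\in F$,

$$\langle\nabla f(x_t),v_{t+1}-v\rangle\le\eta_t/4+2/\Lambda\le\eta_t/2.$$

Lemma 2 thus applies with $c=0$. Let $(y,G^+)$ be the state after the sweep. We have $\|\bar g_{K-1}-\nabla f(y)\|\le\frac54\eta_{K-1}\le\varepsilon/4$ and $\Lambda^{-2}\le\varepsilon/4$. Hence

$$|\langle G^+,v\rangle-A\langle\nabla f(y),v\rangle|\le A\varepsilon/2\qquad\forall v\in F. \tag{13}$$

Together with Lemma 2 and positivity at the vertices outside $F$, this gives $s(G^+)\le A\varepsilon$. We may assume $f(y)>\sqrt\varepsilon$, since otherwise we are done.

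*The focus.* Write $A_i=A\Lambda^{-5i}$, and let $\hat G$ be the vector after the focus phase. Lemma 3 applies. Since $\ln(1+\eta/8)\ge\eta/9$ and $100/9>5\ln8$, it gives

$$s(\hat G)\le2mA_{j+1}.$$

By (2) and (13), for large $n$,

$$\langle\hat G,y\rangle\ge A\big(\sqrt\varepsilon-\varepsilon/2-9m^2\Gamma\varepsilon\big)\ge A\sqrt\varepsilon/2. \tag{14}$$

*The next scale.* For $1\le i\le j+1$, let $U_i$ be the set of vertices with $\langle\hat G,v\rangle\le2\Lambda A_i$, and let $F_i=F(U_i)$. Each vertex in the fixed representation of $0$ satisfies $\alpha_v\langle\hat G,v\rangle\le s(\hat G)$, so it lies in $U_{j+1}$ for large $n$. No vertex outside $F$ lies in $U_1$. Therefore

$$0\in F_{j+1}\subseteq\dots\subseteq F_1\subseteq F.$$

Lemma 1 and the bound on $s(\hat G)$ yield

$$|\langle\hat G,v\rangle|\le4\Lambda A_i/\lambda\qquad\forall v\in F_i. \tag{15}$$

For large $n$, (14) and (15) imply $y\notin F_1$. As $y\in F$, we get $\dim F_1\le j-1$. Hence $F_i=F_{i+1}$ for some $i\le j$.

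On this face, (15) gives $|\langle\hat G,v\rangle|\le4A_i\Lambda^{-4}/\lambda$. At vertices outside it, $\langle\hat G,v\rangle>2\Lambda A_i$. The calls that precede $\mathrm{Nest}(j-1,A_i)$ in line 4 have total weight at most $4A_{i+1}$. They change these values by at most $4\Gamma A_i\Lambda^{-5}$. For large $n$, the call $\mathrm{Nest}(j-1,A_i)$ thus starts from an $(A_i,j-1)$-separating vector, and the induction hypothesis applies. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $d$, every instance satisfying Assumptions 1–3, and every $x_0\in\mathcal X$, Alg. 1 with the fixed sequence FW-NA satisfies*

$$\min_{i\le k}f(x_i)-f(x^*)\le LD^2\exp\Big(-\frac{c_0\,k}{\kappa^5d^2\,d!}\Big)$$

*for all $k\ge k_0$, where $k_0$ depends only on the instance.*

*Proof.* The length $N_j$ of $\mathrm{Nest}(j,A)$ satisfies $N_0=K$ and $N_j=K+100(j+1)m^2K+jN_{j-1}$. Dividing by $j!$ and summing gives $N_j\le500m^2K\,j!$. By (6), a run in stage $p$ has length at most $2^p/(m^2j^2)$. Stage $p$ therefore has length at most $2^{p-1}$, and it is complete by iteration $2^p$.

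Take $m=\lceil32\kappa\rceil$, $j=d$, and $2^p\le k<2^{p+1}$. For large $k$, stage $p$ contains $\mathrm{Run}(m,n,d)$ with $n\ge k/(2000\,m^4d^2d!)$. This run starts from $G=0$, which is $(1,d)$-separating with $F=\mathcal X$. By Lemma 4, it produces an iterate with normalized error at most $e^{-n/(2m)}$. □

**Corollary 1.** *The best iterate of FW-NA also converges linearly if $f(x)=h(Cx)$, where $C$ is any matrix and $h$ is smooth and strongly convex on $C\mathcal X$. This includes least squares and logistic regression over $\ell_1$- and $\ell_\infty$-norm balls, for arbitrary data.*

*Proof.* Since $\nabla f(x)=C^\top\nabla h(Cx)$, the points $Cx_k$ form an execution of Alg. 1 for $h$ over the polytope $C\mathcal X$, with the same parameters. If $C\mathcal X$ is a point there is nothing to prove. Otherwise apply Theorem 2. □

## 4. A TEST PROBLEM THAT REQUIRES LONG MEMORY

In place of numerical tests, we analyze an example showing that the speedup cannot be attributed to the step sizes. Fix $\delta\in(0,1]$, write $x=(\xi,b)$, and set

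$$\mathcal X=\operatorname{conv}\{(\pm1,0),(\pm2,1)\},\qquad f(x)=\tfrac12(\xi^2+\gamma b^2),\qquad \gamma=\delta^2/16,\qquad x_0=(0,1). \tag{16}$$

The solution is the midpoint of the bottom edge.

**Theorem 3.** *Run Alg. 1 on (16), with line 3 returning vertices. Let $\eta_k\in[0,1]$, and $\delta_k\in[\delta,1]$ for $k\ge1$, be arbitrary, even chosen with full knowledge of the problem. Then*

$$f(x_k)-f(x^*)\ge\frac{\delta^2}{4\cdot10^6\,k^2}\qquad\forall k\ge1.$$

*Proof.* We have $g_{k+1}=(\bar\xi_k,\gamma\bar b_k)$, where $\bar x_0=x_0$ and $\bar x_k=(1-\delta_k)\bar x_{k-1}+\delta_kx_k$. Call step $k$ *low* if $v_{k+1}=(\pm1,0)$. Comparing with the top vertices shows that a low step requires $|\bar\xi_k|\le\gamma\bar b_k$.

Let $0=k_1<k_2<\dots$ be the low steps, and put $p_l=b_{k_l}$ and $q_l=\bar b_{k_l}$. At a low step, $|\xi_{k+1}|\ge\eta_k-(1-\eta_k)|\xi_k|$ and $b_{k+1}=(1-\eta_k)b_k$. Hence

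$$b_{k+1}(1+|\xi_k|)\ge b_k(1-|\xi_{k+1}|). \tag{17}$$

If steps $i,\dots,i'-1$ are not low, then $x_{i'}=(1-\theta)x_i+\theta w$ for some $w$ on the top edge and $0\le\theta\le b_{i'}$. Thus

$$b_i\le b_{i'},\qquad |\xi_i-\xi_{i'}|\le4b_{i'}. \tag{18}$$

For consecutive low steps, write $\bar x_{k_{l+1}}=\pi\bar x_{k_l}+(1-\pi)\tilde x$. Here $0\le\pi\le1-\delta$, and $\tilde x$ is a convex combination of the $x_i$ with $k_l<i\le k_{l+1}$. It follows that

$$\pi q_l\le q_{l+1}\le(1-\delta)q_l+p_{l+1},\qquad \delta|\tilde\xi|\le\gamma(q_{l+1}+\pi q_l)\le2\gamma q_{l+1}.$$

Set $\sigma_l=4p_l+\delta q_l/8$. By (18), $|\xi_i|\le\sigma_{l+1}$ for $k_l<i\le k_{l+1}$. Also $\xi_0=0$, and $|\xi_i|\le2$ always. So (17) gives

$$p_{l+1}\big(1+\min\{2,\sigma_l\}\big)\ge p_l(1-\sigma_{l+1}). \tag{19}$$

We claim that $q_l\le200p_l/\delta$. This holds for $l=1$. It holds for $l+1$ if $p_{l+1}\ge\delta/200$, because $q_{l+1}\le1$. Otherwise $\sigma_{l+1}\le\delta/4$, so (19) gives $p_l\le4p_{l+1}$, and hence $\sigma_l\le\delta/4$. Using (19) again, $p_{l+1}\ge(1-\delta/2)p_l$. By induction,

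$$q_{l+1}\le\Big(\frac{200}\delta\cdot\frac{1-\delta}{1-\delta/2}+1\Big)p_{l+1}\le\frac{200}\delta\,p_{l+1}.$$

The claim implies $\sigma_l\le29p_l$. Then (19) yields $p_{l+1}\ge p_l/(1+58p_l)$, so $p_l\ge1/(58l)$.

Now fix $k\ge1$, and let $k_l$ be the last low step before $k$, so that $l\le k$. If $|\xi_k|+4b_k\le1/2$, then (18) gives $|\xi_{k_l+1}|\le1/2$, and (17)–(18) give $b_k\ge p_l/6\ge1/(348k)$. Otherwise $\max\{|\xi_k|,b_k\}\ge1/10$. In both cases $f(x_k)\ge\gamma/(2\cdot348^2k^2)$, which proves the bound. □

Theorem 3 covers vanilla FW and the gradient weights of FW-SA and FW-EA. It bounds every iterate, and hence the best one. On (16), these methods need $\Omega(\epsilon^{-1/2})$ iterations under any step size rule, while FW-RA and FW-NA need $\mathcal O(\ln(1/\epsilon))$.

## 5. CONCLUSIONS AND FUTURE WORK

Weighted averages of gradients give FW a linear rate on every polytope, even when all weights and steps are fixed before the problem is known. Step sizes alone cannot do so. The gain comes from retaining old gradients that expose faces containing the solution.

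The guarantees have limits. They concern the best iterate, which can be selected by comparing $f$ at the ends of sweeps without affecting the iteration. They assume exact gradients and subproblem solutions, and the rates depend on the position of $x^*$ through $r$. The constants of FW-NA are far too large for practical use. It remains open whether a predetermined schedule for Alg. 1 can be linearly convergent uniformly in $x^*$, and whether the same speedup holds on the nuclear-norm ball.
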